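# The relaxed hybrid steepest descent method when only the relaxed mapping is nonexpansive

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed hybrid steepest descent method for a mapping $S$ is driven by $(1-\delta)S+\delta S^2$. We ask whether it is enough that this relaxed mapping be nonexpansive. Let $S$ be any self-mapping with bounded orbits of a closed convex set in a Hilbert space. Let $p$ be a polynomial of degree at least two with nonnegative coefficients, $p(1)=1$ and $p'(0)>0$. We prove that nonexpansiveness of $p(S)$ always forces $S$ to be Lipschitz and to have the same fixed points as $p(S)$ if and only if $|p|\ge1$ on some circle about the origin enclosing exactly one zero of $p$. The same condition characterizes convergence to a solution for a hybrid steepest descent scheme with standard parameters whose viscosity step comes after $p(S)$. For $(1-\delta)S+\delta S^2$ the condition is $\delta\le3-2\sqrt2$, and in this range we find the best Lipschitz constant of $S$. For every larger $\delta<1$, we construct a Lipschitz self-mapping of the unit ball of $\ell^2$ that has a nonexpansive relaxed mapping but no approximate fixed points.

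## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. The fixed point set of $S:C\to C$ is written $\operatorname{Fix}(S)$. Given $F:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $D:C\to H$, we write $GMEP(F,\varphi,D)$ for the set of $x\in C\cap\operatorname{dom}\varphi$ satisfying

$$F(x,y)+\langle Dx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in C.$$

For $B:C\to H$, the set $VI(C,B)$ is $GMEP(0,0,B)$.

Building on Marino and Xu [1] and Jung [2], Onjai-uea, Jaiboon and Kumam [3] proposed the following scheme for finding a point of $\Theta=\operatorname{Fix}(S)\cap VI(C,B)\cap GMEP(F,\varphi,D)$:

$$\begin{cases}u_n=T^{(F,\varphi)}_{\lambda_n}(x_n-\lambda_nDx_n),\\ y_n=\beta_n\gamma f(x_n)+(I-\beta_nA)P_C(Su_n-\alpha_nBSu_n),\\ x_{n+1}=(1-\delta_n)y_n+\delta_nP_C(Sy_n-\alpha_nBSy_n).\end{cases}\tag{1.1}$$

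Here $S$ is nonexpansive, and the other data are as in Section 2. Take $F,\varphi,B,D$ to be zero, let $\delta_n=\delta$, and delete the viscosity term. What remains is the Picard iteration of

$$R=(1-\delta)S+\delta S^2.\tag{1.2}$$

This suggests placing the hypothesis on $R$. *If only $R$ is nonexpansive, does $S$ have a fixed point, and does solving $Rx=x$ find one?*

Some restriction is needed, since $S=-I/\delta$ on $H$ gives $R=I$. We require the orbits of $S$ to be bounded. This is automatic when $C$ is bounded, and it holds for every nonexpansive mapping with a fixed point. We treat relaxations of any length.

**Definition 1.1.**

1. A *Kirk polynomial* is $p(z)=\sum_{k=0}^mp_kz^k$ with $m\ge2$, all $p_k\ge0$, $p_1>0$, $p_m>0$ and $p(1)=1$. We put $p(S)=\sum_kp_kS^k$.
2. A mapping $S:C\to C$, not assumed continuous, is *$p$-admissible* if every orbit $\{S^nx\}$ is bounded and $p(S)$ is nonexpansive.
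3. The polynomial $p$ satisfies the *gap condition* (G) if there is $r>0$ such that $|p(z)|\ge1$ for $|z|=r$ and $p$ has exactly one zero in $|z|<r$, counted with multiplicity.

Kirk [4] proved that $\operatorname{Fix}(p(S))=\operatorname{Fix}(S)$ when $S$ itself is nonexpansive. In degree one, nonexpansiveness of $p_0I+p_1S$ leads to the strict pseudocontractions of Browder and Petryshyn [5], and the two fixed point sets agree trivially.

The closest work in higher degree concerns the *mean nonexpansive* mappings of Goebel and Japón Pineda [6], defined for $p_0=0$ by

$$\sum_{k=1}^mp_k\|S^kx-S^ky\|\le\|x-y\|.\tag{1.3}$$

For $m=2$ and $p_1\ge1/2$, they obtained approximate fixed points of $S$ on bounded convex sets from those of $p(S)$; see also [7, 8]. Recently, Ma [9, Theorem 7] proved that (1.3) gives a fixed point on bounded closed convex subsets of uniformly convex spaces, with no lower bound on the size of $p_1$. These arguments use (1.3), which has Lipschitz continuity built in. Nonexpansiveness of $p(S)$ is known to be much weaker, and for some weights it allows discontinuous $S$ [7]. To our knowledge, the weights for which it suffices have not been determined.

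In this article we show that they are exactly those satisfying (G). Under (G), admissible mappings are automatically Lipschitz, have fixed points on bounded sets, and can be treated by a variant of (1.1). They may have repelling fixed points, which (1.3) rules out. For (1.2) the dividing value is $\delta=3-2\sqrt2$. Above it, the failure occurs already for Lipschitz mappings on bounded sets. For general $p$, our counterexamples are defined on all of $\ell^2$ and need not be continuous.

The weighted Parseval argument below is in the spirit of the circle criterion of control theory and of Miklavčič's spectral gap theorem for inertial manifolds [10]. The idea of passing a solution from one mode to another when there is no gap appears in that theory as well [11]. The equation $p(S)=R$ for an unknown $S$ has been studied on intervals as the polynomial-like iterative equation [12].

## 2. Preliminaries

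Complex Hilbert spaces are regarded as real ones when convenient, and $t^+=\max\{t,0\}$. The shift on sequences is $(\sigma e)_n=e_{n+1}$.

For a Kirk polynomial, $|p(z)|<1$ whenever $|z|<1$, and also whenever $|z|=1$ and $z^{m-1}\ne1$. Hence the radius in (G) satisfies $r>1$.

**Lemma 2.1** (Fejér–Riesz; see [13, Section 1.2]). *If $p$ is a Kirk polynomial with $|p|\ge1$ on $|z|=r$, there is a polynomial $\Gamma$ without zeros in $|z|<r$ such that $|p|^2-1=|\Gamma|^2$ on $|z|=r$.*

**Lemma 2.2** (see [14]).

1. *(Browder) If $R:C\to C$ is nonexpansive, then $\operatorname{Fix}(R)$ is closed and convex. It is nonempty if $C$ is bounded.*
2. *(Kirszbraun–Valentine) A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.3** [15]. *There is a Lipschitz retraction of the closed unit ball of $\ell^2$ onto its unit sphere.*

**Lemma 2.4** [1]. *Let $T:H\to H$ be nonexpansive with a fixed point, and let $f:H\to H$ be an $\eta$-contraction, $0<\eta<1$. Let $A$ be bounded, linear and self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma<\bar\gamma/\eta$. Suppose that $\{\beta_n\}\subset(0,1)$ satisfies*

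- (C1) $\beta_n\to0$ *and* $\sum\beta_n=\infty$;
- (C2) $\sum|\beta_{n+1}-\beta_n|<\infty$ *or* $\beta_{n+1}/\beta_n\to1$.

*Then $x_{n+1}=\beta_n\gamma f(x_n)+(I-\beta_nA)Tx_n$ converges strongly to the unique $x^*\in\operatorname{Fix}(T)$ with $\langle\gamma f(x^*)-Ax^*,x-x^*\rangle\le0$ for all $x\in\operatorname{Fix}(T)$.*

We call $(F,\varphi)$ *regular* if, for all $\lambda>0$ and $x\in H$, exactly one point $u=T_\lambda^{(F,\varphi)}x$ of $C\cap\operatorname{dom}\varphi$ satisfies

$$F(u,y)+\varphi(y)-\varphi(u)+\tfrac1\lambda\langle y-u,u-x\rangle\ge0,\qquad\forall y\in C,$$

and $T_\lambda^{(F,\varphi)}$ is firmly nonexpansive. The hypotheses of [3] guarantee regularity [3, Lemma 2.9]. The pair $(0,0)$ is regular, with resolvent $P_C$. A mapping $D$ is *$\xi$-inverse strongly monotone* if $\langle Dx-Dy,x-y\rangle\ge\xi\|Dx-Dy\|^2$ for all $x,y\in C$.

**Lemma 2.5.** *Let $(F,\varphi)$ be regular, let $D$ be $\xi$-inverse strongly monotone, and let $0<\lambda<2\xi$. Then $U=T_\lambda^{(F,\varphi)}(I-\lambda D)$ is nonexpansive and $\operatorname{Fix}(U)=GMEP(F,\varphi,D)$. If $Uy=y$ and $\|Ux-y\|=\|x-y\|$, then $Ux=x$.*

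*Proof.* The description of $\operatorname{Fix}(U)$ follows from the definition of the resolvent. The other assertions follow from

$$\|Ux-Uy\|^2\le\|x-y\|^2-\lambda(2\xi-\lambda)\|Dx-Dy\|^2-\|(x-Ux)-(y-Uy)-\lambda(Dx-Dy)\|^2,$$

which combines firm nonexpansiveness with inverse strong monotonicity. □

## 3. Main results

**Theorem 3.1.** *For a Kirk polynomial $p$, the following are equivalent. In (ii)–(v), $C$ ranges over all nonempty closed convex subsets of real Hilbert spaces.*

- (i) *$p$ satisfies* (G).
- (ii) *Every $p$-admissible mapping is continuous.*
- (iii) *If $S,S':C\to C$ are $p$-admissible and $p(S)=p(S')$, then $S=S'$.*
- (iv) *$\operatorname{Fix}(S)=\operatorname{Fix}(p(S))$ for every $p$-admissible $S$.*
- (v) *If $S$ is $p$-admissible and $p(S)$ has a fixed point, then $S$ has a fixed point.*

*Under* (G), *every $p$-admissible $S$ is Lipschitz with constant at most $(1+p_0)/p_m$. Its fixed point set is closed and convex, and is nonempty if $C$ is bounded.*

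*Proof.* The proof has six steps. Steps 1 and 2 assume (G), and Steps 3–6 assume that it fails.

**Step 1. An estimate for sequences.** Call a sequence $(e_n)_{n\ge0}$ in $H$ *controlled* if it is bounded and

$$\|(p(\sigma)e)_n\|\le\|e_n\|,\qquad\forall n\ge0.$$

For $a\in[0,1]$, let $q_a$ be the polynomial $(p(z)-p(a))/(z-a)$. We show that every controlled sequence satisfies

$$\|e_1\|\le\frac{1+p_0}{p_m}\|e_0\|,\tag{3.1}$$

$$(q_1(\sigma)e)_0=0\ \Longrightarrow\ e=0.\tag{3.2}$$

Complexify $H$, fix $a\in[0,1)$, and put $b=p(a)\in[0,1)$. By Rouché's theorem, $a$ is the only zero of $p-b$ in $|z|\le r$, and it is simple. So all zeros of $q_a$ have modulus greater than $r$.

Extend $e$ to negative indices by the backward recursion

$$(q_a(\sigma)e)_n=0,\qquad n\le-1.\tag{3.3}$$

By the location of the characteristic roots, $r^{-n}\|e_n\|$ decays geometrically as $n\to-\infty$. It also does so as $n\to+\infty$, because $e$ is bounded and $r>1$. Hence $E(z)=\sum_{n\in\mathbb Z}e_nz^{-n}$ converges absolutely on $|z|=r$. The corresponding series for $\sigma e$ is $zE(z)$.

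Put $w=p(\sigma)e$ and $y_a=(q_a(\sigma)e)_0$. Since $p=b+(z-a)q_a$, we have $w_{-1}=be_{-1}+y_a$ and $w_n=be_n$ for $n\le-2$. Parseval's identity on $|z|=r$ and Lemma 2.1 give

$$\begin{aligned}\sum_{n\in\mathbb Z}r^{-2n}\|(\Gamma(\sigma)e)_n\|^2&=\sum_{n\in\mathbb Z}r^{-2n}\big(\|w_n\|^2-\|e_n\|^2\big)\\&\le r^2\big(\|be_{-1}+y_a\|^2-\|e_{-1}\|^2\big)-(1-b^2)\sum_{n\le-2}r^{-2n}\|e_n\|^2.\end{aligned}\tag{3.4}$$

Maximizing a quadratic in $\|e_{-1}\|$ shows that

$$\|be_{-1}+y_a\|^2-\|e_{-1}\|^2\le\frac{\|y_a\|^2}{1-b^2}.\tag{3.5}$$

First take $a=0$, so that $b=p_0$. The left side of (3.4) is nonnegative. This gives $\|e_{-1}\|\le\|y_0\|/(1-p_0)$ and, with (3.5), the same bound for every $\|e_n\|$ with $n\le-2$. Equation (3.3) at $n=1-m$ reads

$$p_me_0=-\sum_{k=1}^{m-1}p_ke_{k-m}.$$

Therefore $p_m\|e_0\|\le\|y_0\|=\|(q_0(\sigma)e)_0\|$. Applying this to the controlled sequence $(e_{n+1})_{n\ge0}$, we get

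$$p_m\|e_1\|\le\Big\|\sum_{k=1}^mp_ke_k\Big\|=\|w_0-p_0e_0\|\le(1+p_0)\|e_0\|,$$

which is (3.1).

Next suppose $(q_1(\sigma)e)_0=0$, and let $a\uparrow1$. The coefficients of $q_a$ are polynomials in $a$, so $\|y_a\|=O(1-a)$. Also $1-b^2\ge p_1(1-a)$. By (3.4) and (3.5),

$$\sum_{n\ge0}r^{-2n}\|(\Gamma(\sigma)e)_n\|^2\le\frac{r^2\|y_a\|^2}{1-b^2}\longrightarrow0.$$

The left side does not depend on $a$, so $(\Gamma(\sigma)e)_n=0$ for $n\ge0$. Every zero $\zeta$ of $\Gamma$ has $|\zeta|\ge r>1$, and for such $\zeta$ the operator $\sigma-\zeta$ is injective on bounded one-sided sequences. Factoring $\Gamma$ proves (3.2).

**Step 2. Consequences of (G).** Let $S,S':C\to C$ be $p$-admissible with $p(S)=p(S')=R$, and let $x,y\in C$. The sequence $e_n=S^nx-S'^ny$ is controlled, because

$$(p(\sigma)e)_n=R(S^nx)-R(S'^ny).$$

With $S'=S$, (3.1) is the stated Lipschitz bound, which gives (ii). With $y=x$, it gives (iii).

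Now take $S'=S$ and $y=Sx$. The identity $(1-z)q_1(z)=1-p(z)$ yields

$$(q_1(\sigma)e)_0=x-Rx.$$

If $Rx=x$, then (3.2) gives $e_0=0$, that is, $Sx=x$. The inclusion $\operatorname{Fix}(S)\subset\operatorname{Fix}(R)$ is obvious. This proves (iv), and hence (v). The assertions about $\operatorname{Fix}(S)$ follow from Lemma 2.2.

**Step 3. A second zero.** Suppose from now on that (G) fails. We will construct a $p$-admissible $S:\ell^2\to\ell^2$ with

$$\operatorname{Fix}(S)=\emptyset,\qquad0\notin S(\ell^2),\qquad p(S)0=0.\tag{3.6}$$

The function $\rho\mapsto\min_{|z|=\rho}|p(z)|$ is continuous, equals $p_0<1$ at $0$, and tends to infinity. Let $r_*$ be the first radius at which it equals $1$. By the minimum modulus principle, $p$ has a zero in $|z|<r_*$. Since (G) fails, it has at least two.

By Rouché's theorem, $p-p_0$ also has at least two zeros there. Its zero at the origin is simple, so there is $\zeta$ with

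$$0<|\zeta|<r_*,\qquad\sum_{k=1}^mp_k\zeta^k=0.\tag{3.7}$$

In particular, $\zeta\ne1$.

If $|\zeta|\le1$, choose $v\ne0$ in complex $\ell^2$, and put $S0=v$ and $Sx=\zeta x$ for $x\ne0$. The orbits are bounded, $p(S)=p_0I$, and (3.6) holds. In Steps 4 and 5 we therefore assume $|\zeta|>1$.

**Step 4. A bounded sequence that starts in the mode $\zeta$.** We construct a bounded sequence $(e_n)_{n\ge0}$ in $\ell^2$ and constants $d>0$, $\theta\in(0,1)$ such that, with $w=p(\sigma)e$,

$$e_0=w_0=0,\qquad\|e_l-e_n\|\ge d,\qquad\|w_l-w_n\|\le\theta\|e_l-e_n\|\quad(l\ne n).\tag{3.8}$$

The sequence will lower its growth rate slowly from $|\zeta|$ to $1$, always using frequencies at which $|p|<1$.

Fix $\omega$ of modulus one that is not a root of unity. Choose $\varepsilon\in(0,|\zeta|-1)$ with $|p(\rho\omega)|<1$ for $1\le\rho\le1+\varepsilon$. For $\rho\in[1,|\zeta|]$, define a point $z(\rho)$ of modulus $\rho$ as follows:

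- $z(\rho)=\rho\omega$ if $\rho\le1+\varepsilon$;
- $z(\rho)$ minimizes $|p|$ on $|z|=\rho$ if $1+\varepsilon<\rho<|\zeta|$;
- $z(|\zeta|)=\zeta$.

Since $|\zeta|<r_*$, compactness and the choice of $\omega$ give

$$\theta_0:=\sup_\rho|p(z(\rho))|<1,\qquad c_k:=\inf_\rho|z(\rho)^k-1|>0\quad(k\ge1).$$

Let $W$ be a large integer, to be fixed below. For $j,n\ge1$, put

$$\rho_j=\max\{1,\ |\zeta|-W^{-2}(j-m-W)^+\},\qquad\omega_j=z(\rho_j)/\rho_j,\qquad a_n=\rho_1\cdots\rho_n,$$

and let $J_n$ consist of the $W$ integers following $\max\{n,m\}$. With $(v_j)$ the standard basis of complex $\ell^2$, define

$$e_0=0,\qquad e_n=a_nW^{-1/2}\sum_{j\in J_n}\omega_j^{\,n}v_j\quad(n\ge1).$$

The norms $\|e_n\|=a_n\ge1$ are nondecreasing and eventually constant. For $1\le n\le m$, the vector $e_n$ is $\zeta^n$ times a fixed vector. So $w_0=0$ by (3.7).

Let $Z$ be the diagonal operator $Zv_j=z(\rho_j)v_j$, so that $\|p(Z)\|\le\theta_0$. For $n,k\ge1$, compare $e_{n+k}$ with $Z^ke_n$. At an index $j\in J_n\cap J_{n+k}$, their coordinates differ in modulus by

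$$a_nW^{-1/2}\,|\rho_{n+1}\cdots\rho_{n+k}-\rho_j^k|\le a_nW^{-1/2}\,k|\zeta|^{k-1}\,\frac{W+m+k}{W^2}.$$

There are at most $W$ such indices. At most $2k$ other coordinates of the difference are nonzero, and each has modulus at most $|\zeta|^ka_nW^{-1/2}$. Thus

$$\|e_{n+k}-Z^ke_n\|\le M_k\,a_nW^{-1/2},\tag{3.9}$$

with $M_k>0$ independent of $n$ and $W$. Setting $M=\max_{k\le m}M_k$, we obtain

$$\|w_n-p(Z)e_n\|\le MW^{-1/2}\|e_n\|,\qquad n\ge0.\tag{3.10}$$

Choose a positive integer $N$ with $\theta:=\theta_0+2M/N<1$. We check that, for large $W\ge N^2$,

$$\|e_l-e_n\|\ge NW^{-1/2}a_l,\qquad0\le n<l.\tag{3.11}$$

This is clear for $n=0$. Let $n\ge1$ and $k=l-n$. If $k\ge N^2+m$, then $J_l\setminus J_n$ has at least $N^2$ elements, and (3.11) follows. For each of the finitely many smaller values of $k$, (3.9) gives

$$\|e_l-e_n\|\ge(c_k-M_kW^{-1/2})\,a_n.$$

Since $a_n\ge|\zeta|^{-k}a_l$, this implies (3.11) once $W$ is large enough.

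Fix such a $W$ and put $d=NW^{-1/2}$. By (3.10) and (3.11), for $n<l$,

$$\|w_l-w_n\|\le\theta_0\|e_l-e_n\|+2MW^{-1/2}a_l\le\theta\|e_l-e_n\|.$$

This proves (3.8).

**Step 5. A mapping that sends every point into a copy of this sequence.** Let $H$ be the orthogonal sum of countably many copies of $\ell^2$, so that $H\cong\ell^2$. For $i\ge1$, let $e_n^i$ and $w_n^i$ be the vectors $i\cdot e_n$ and $i\cdot w_n$ placed in the $i$-th summand. On

$$X=\{0\}\cup\{e_n^i:n,i\ge1\},$$

define $R_00=0$ and $R_0e_n^i=w_n^i$. By (3.8) and orthogonality, $R_0$ is $\theta$-Lipschitz, and $e_1^i$ is at distance at least $id$ from every other point of $X$.

Put $c=(1-\theta)/4$, and let $K_i$ be the closed ball with center $e_1^i$ and radius $cid$. These balls are disjoint, and each meets $X$ only at its center. For $x\in X\cup\bigcup_iK_i$, let $\hat x=e_1^i$ if $x\in K_i$, and $\hat x=x$ otherwise. Define

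$$Rx=R_0\hat x+p_0(x-\hat x).$$

If $\hat x=\hat y$, then $\|Rx-Ry\|=p_0\|x-y\|$. Otherwise put $\Delta=\|\hat x-\hat y\|$. Both $\|x-\hat x\|$ and $\|y-\hat y\|$ are at most $c\Delta$, so

$$\|Rx-Ry\|\le(\theta+2c)\Delta=(1-2c)\Delta\le\|x-y\|.$$

By Lemma 2.2, $R$ extends to a nonexpansive mapping of $H$.

Now define

$$Sx=\begin{cases}e_2^i,&x\in K_i,\\ e_{n+1}^i,&x=e_n^i,\ n\ge2,\\ e_1^{i(x)}+(Rx-p_0x)/p_1,&\text{otherwise},\end{cases}$$

where $i(x)$ is the least $i$ with $cid\ge\|Rx-p_0x\|/p_1$.

In the first two cases, $p(S)x=Rx$ by construction. In the third, with $i=i(x)$, we have $Sx\in K_i$ and $S^kx=e_k^i$ for $k\ge2$. Hence

$$p(S)x=p_0x+(Rx-p_0x)+\sum_{k=1}^mp_ke_k^i=Rx+w_0^i=Rx.$$

Every orbit eventually follows one of the sequences $(e_n^i)_n$, which are bounded and have distinct terms. So $S$ is $p$-admissible and has no fixed point. Its range omits $0$, and $R0=0$. This proves (3.6).

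**Step 6. Failure of (ii)–(v).** A mapping satisfying (3.6) violates (v), and hence (iv). Let $S_0$ agree with $S$ except that $S_00=0$. Since $S$ never takes the value $0$, the orbits of nonzero points are unchanged. Thus $S_0$ is $p$-admissible and $p(S_0)=p(S)$, which violates (iii). The two mappings differ at exactly one point, so they cannot both be continuous. This violates (ii). □

**Theorem 3.2.** *Let $p$ be a Kirk polynomial satisfying* (G), *and let $S:C\to C$ be $p$-admissible. Let $(F,\varphi)$ be regular, and let $B,D:C\to H$ be inverse strongly monotone with constants $\xi,\xi'$. Fix $0<\alpha<2\xi$ and $0<\lambda<2\xi'$. Let $f:C\to C$ be an $\eta$-contraction, and let $A$, $\gamma$ and $\{\beta_n\}$ be as in Lemma 2.4. Suppose that*

$$\Theta=\operatorname{Fix}(S)\cap VI(C,B)\cap GMEP(F,\varphi,D)\ne\emptyset.$$

*Then, for any $x_1\in C$, the sequence given by*

$$\begin{cases}u_n=T_\lambda^{(F,\varphi)}(x_n-\lambda Dx_n),\\ v_n=p(S)u_n,\\ x_{n+1}=P_C\big[\beta_n\gamma f(x_n)+(I-\beta_nA)P_C(v_n-\alpha Bv_n)\big]\end{cases}\tag{3.12}$$

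*converges strongly to the unique $x^*\in\Theta$ such that*

$$\langle\gamma f(x^*)-Ax^*,x-x^*\rangle\le0,\qquad\forall x\in\Theta.\tag{3.13}$$

*If* (G) *fails, there are data satisfying all the other hypotheses for which $\{x_n\}$ is a constant sequence outside $\Theta$, whatever $\{\beta_n\}$ is.*

*Proof.* Put $U=T_\lambda^{(F,\varphi)}(I-\lambda D)$, $V=P_C(I-\alpha B)$, $R=p(S)$ and $T=VRU$. Then $T$ is nonexpansive and $\Theta\subset\operatorname{Fix}(T)$. If $Tx=x$ and $y\in\Theta$, then

$$\|x-y\|=\|VRUx-y\|\le\|RUx-y\|\le\|Ux-y\|\le\|x-y\|.$$

Lemma 2.5 gives first $Ux=x$ and then $VRx=Rx$. Hence $Rx=x$ and $Vx=x$. Theorem 3.1 gives $Sx=x$, so $\operatorname{Fix}(T)=\Theta$.

Apply Lemma 2.4 to $TP_C$ and $fP_C$, starting at $x_1$. The resulting sequence converges to $x^*$, and its projection onto $C$ is $\{x_n\}$.

If (G) fails, take $S$ and $S_0$ from Step 6. On $C=\ell^2\times\mathbb R$, define

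$$\tilde S(x,t)=(Sx,t)\quad(t\ne0),\qquad\tilde S(x,0)=(S_0x,0).$$

Then $p(\tilde S)(x,t)=(p(S)x,t)$, so $\tilde S$ is $p$-admissible, and $\operatorname{Fix}(\tilde S)=\{(0,0)\}$. Take $F,\varphi,B,D$ to be zero, $A=I$, $\gamma=1$, and $f\equiv x_1=(0,1)$. Then $x_n=(0,1)$ for all $n$. □

For the relaxation (1.2), both directions can be sharpened.

**Theorem 3.3.** *Let $0<\delta<1$, $p(z)=(1-\delta)z+\delta z^2$ and $R=p(S)$. Then* (G) *holds if and only if $\delta\le3-2\sqrt2$. Moreover:*

(a) *If $\delta\le3-2\sqrt2$, every $p$-admissible $S$ is Lipschitz with constant*

$$L=\frac{2}{1-\delta+\sqrt{1-6\delta+\delta^2}}\le1+\sqrt2,$$

*and $\|x-Sx\|\le\|x-Rx\|/(1-\delta L)$ for all $x\in C$. The constant $L$ is best possible, even on a compact interval.*

(b) *If $\delta>3-2\sqrt2$, there is a Lipschitz $p$-admissible $S:[-1,1]\to[-1,1]$ such that $\operatorname{Fix}(S)=\{0\}$ and $R$ fixes a neighborhood of $0$ pointwise.*

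(c) *If $\delta>3-2\sqrt2$, there is a Lipschitz $p$-admissible self-mapping $S$ of the closed unit ball of $\ell^2$ with $\inf_x\|x-Sx\|>0$.*

*Proof.* Put $\kappa=(1-\delta)/\delta$. The zeros of $p$ are $0$ and $-\kappa$. For $r<\kappa$, the minimum of $|p|$ on $|z|=r$ is $r(1-\delta-\delta r)$. Its largest value is $(1-\delta)^2/(4\delta)$, which is at least $1$ exactly when $\delta\le3-2\sqrt2$.

**Step 1. The bounds in (a).** The polynomial $\chi(\mu)=\delta\mu^2-(1-\delta)\mu+1$ has roots $L$ and $L'=1/(\delta L)$, with $1<L\le L'$. For $s_n=\|S^nx-S^ny\|$, nonexpansiveness of $R$ gives

$$(1-\delta)s_{n+1}\le\delta s_{n+2}+s_n.$$

Equivalently, $s_{n+2}-Ls_{n+1}\ge L'(s_{n+1}-Ls_n)$. Since $(s_n)$ is bounded and $L'>1$, we must have $s_1\le Ls_0$. The second bound follows from $\delta L<1$ and

$$x-Rx=(x-Sx)+\delta(Sx-S^2x).$$

**Step 2. A piecewise linear construction.** Let $\mu_0>1$ satisfy $|p(-\mu_0)|\le1$. As long as $\mu_k>0$, define

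$$\mu_{k+1}=\Big(\frac{1-\delta-1/\mu_k}{\delta}\Big)^+=\Big(\mu_k-\frac{\chi(\mu_k)}{\delta\mu_k}\Big)^+.$$

Assume either that $\delta>3-2\sqrt2$, or that $\delta\le3-2\sqrt2$ and $\mu_0<L$. In both cases $\chi$ has a positive minimum on $[0,\mu_0]$. So the $\mu_k$ decrease and reach $\mu_N=0$ for some $N\ge1$.

Put $t_0=0$, $t_1=1$, $t_2=\mu_0$, and

$$t_{k+2}=t_{k+1}+\mu_k(t_{k+1}-t_k)\quad(1\le k<N),\qquad\Lambda=t_{N+1}.$$

Let $g$ be the continuous function with $g(0)=0$ and slope $\mu_k$ on $[t_k,t_{k+1}]$ for $0\le k\le N$. Then $g(t_k)=t_{k+1}$ for $1\le k\le N$, and $g$ maps $[0,\Lambda]$ into itself.

The function $h=\delta\,g\circ g-(1-\delta)g$ has slope $p(-\mu_0)$ on $[0,1/\mu_0]$ and slope $0$ on $[t_N,\Lambda]$. Each of its other slopes has the form

$$\mu_k\big(\delta\mu_{k+1}-(1-\delta)\big)=\max\{-1,-(1-\delta)\mu_k\}.$$

Hence $h$ is $1$-Lipschitz. On $[-\Lambda,\Lambda]$, put $Sx=-\operatorname{sgn}(x)\,g(|x|)$. Then $Rx=\operatorname{sgn}(x)\,h(|x|)$ is nonexpansive, $\operatorname{Fix}(S)=\{0\}$, and the Lipschitz constant of $S$ is exactly $\mu_0$.

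When $\delta\le3-2\sqrt2$, every $\mu_0\in(1,L)$ has $-1<p(-\mu_0)<0$. This proves that $L$ is best possible. When $\delta>3-2\sqrt2$, take $\mu_0=1/\delta$. Then $p(-\mu_0)=1$, and rescaling gives (b).

**Step 3. Proof of (c).** We first find $\tau>0$ and a Lipschitz function $\tilde g:[0,\Lambda]\to[2\tau,\Lambda]$ such that $\tilde h=\delta\,\tilde g\circ\tilde g-(1-\delta)\tilde g$ is $1$-Lipschitz and vanishes on $[0,\tau]$.

- If $\delta<1/2$, apply Step 2 with $\mu_0=\kappa>1$, so that $h=0$ on $[0,1/\kappa]$. Put $\tilde g(t)=g(\max\{t,1/\kappa\})$ and $\tau=1/(2\kappa)$. Since $\tilde g\ge1$, we have $\tilde g\circ\tilde g=g\circ\tilde g$, and therefore $\tilde h=h$.
- If $\delta\ge1/2$, put $\Lambda=1$, $\tilde g(t)=\min\{1,1+\kappa-t\}$ and $\tau=\kappa/2$. Then $\tilde g$ is $1$-Lipschitz, and hence so is $\tilde h$. On $[0,\kappa]$ we have $\tilde h=\delta\kappa-(1-\delta)=0$.

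By Lemma 2.3, there is a Lipschitz mapping $u$ of $\ell^2$ into its unit sphere with $u(x)=x/\|x\|$ for $\|x\|\ge\tau$. On the ball of radius $\Lambda$, define

$$Sx=-\tilde g(\|x\|)\,u(x).$$

This is a Lipschitz self-mapping of the ball. Since $\|Sx\|\ge2\tau$, we have $u(Sx)=-u(x)$. Hence

$$Rx=\tilde h(\|x\|)\,u(x)=\tilde h(\|x\|)\frac{x}{\|x\|},\qquad R0=0.$$

For unit vectors $v,v'$ and $s,t\in[0,\Lambda]$,

$$\begin{aligned}\|\tilde h(s)v-\tilde h(t)v'\|^2&=(\tilde h(s)-\tilde h(t))^2+\tilde h(s)\tilde h(t)\|v-v'\|^2\\&\le(s-t)^2+st\|v-v'\|^2=\|sv-tv'\|^2.\end{aligned}$$

So $R$ is nonexpansive. If $\|x\|\ge\tau$, then $x$ and $Sx$ point in opposite directions. If $\|x\|<\tau$, then $\|Sx\|-\|x\|>\tau$. In both cases $\|x-Sx\|\ge\tau$, and rescaling gives (c). □

**Corollary 3.4.** *For $0<\delta<1$, the following are equivalent.*

1. *$\delta\le3-2\sqrt2$.*
2. *Every self-mapping $S$ of a nonempty bounded closed convex subset of a Hilbert space for which $(1-\delta)S+\delta S^2$ is nonexpansive has a fixed point.*
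3. *Scheme* (3.12) *with $v_n=(1-\delta)Su_n+\delta S^2u_n$ converges to the solution of* (3.13) *for every such $S$ and all remaining data as in Theorem 3.2.*

*The equivalence persists if only Lipschitz mappings $S$ are considered.*

*Proof.* By Theorems 3.1–3.3, the first statement implies the other two. If $\delta>3-2\sqrt2$, Theorem 3.3(c) contradicts the second. For the third, use Theorem 3.3(b) with $F,\varphi,B,D$ zero, $A=I$, $\gamma=1$, and $f\equiv x_1\in\operatorname{Fix}(R)\setminus\{0\}$. The iterates are then constant and lie outside $\Theta=\{0\}$. □

In (1.1) the viscosity step lies between the two applications of $S$, whereas in (3.12) it follows both. Under our hypothesis this change is necessary, however small $\delta$ is.

**Example 3.5.** Let $0<\delta\le3-2\sqrt2$. On $\mathbb R^2$, put $\psi=\psi(s,t)=\max\{s,-t/2\}$ and

$$S(s,t)=\Big(\min\Big\{\psi,\ \frac{\psi-\delta t^+/4}{1-\delta}\Big\},\ -\frac{t^+}{2}\Big).$$

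For $t\le0$ we have $S(s,t)=(\psi,0)$. It follows that $\operatorname{Fix}(S)=[0,\infty)\times\{0\}$ and that $S^2$ maps into this set, so all orbits are bounded. Separating the cases $\psi\ge t^+/4$ and $\psi<t^+/4$ gives

$$(1-\delta)S(s,t)+\delta S^2(s,t)=\big(\psi,\ -(1-\delta)t^+/2\big).$$

This mapping is continuous and piecewise linear, and its linear pieces have norm at most $1$. So $S$ is admissible.

Run (1.1) with $F,\varphi,B,D$ zero, $A=I$, $\gamma=1$, $\delta_n=\delta$, $\beta_n=1/(n+1)$, $x_1=0$ and $f\equiv(\varepsilon,1)$, where $\varepsilon=\delta^2/8$. The solution of (3.13) is $(\varepsilon,0)$.

We show by induction that $x_n=(s_n,t_n)$ satisfies $s_n\le0$ and $0\le t_n\le1/n$. Given these bounds, $y_n=(s,t)$ has $s\le\varepsilon\beta_n$ and $\beta_n/2\le t\le\beta_n$. Therefore $t_{n+1}=(1-3\delta/2)t\in[0,\beta_n]$, and

$$s_{n+1}\le(1-\delta)\varepsilon\beta_n+\delta\beta_n\frac{\varepsilon-\delta/8}{1-\delta}\le\frac{\beta_n}{1-\delta}\Big(\varepsilon-\frac{\delta^2}{8}\Big)=0.$$

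Thus (1.1) does not converge to $(\varepsilon,0)$, while (3.12) does.

**Remark 3.6.** The extremal mappings in Theorem 3.3(a) equal $-\mu_0I$ near their fixed point, with $\mu_0>1$. They are therefore neither quasi-nonexpansive, nor uniformly Lipschitzian, nor mean nonexpansive for any weights. The mapping in Example 3.5 has slope $1/(1-\delta)$ in the first variable on an open set, so it is not pseudocontractive. The positive results above are thus not covered by the fixed point theory of any of these classes.

**Remark 3.7.** For $p(z)=(1-\delta)z+\delta z^m$, the computation that opens the proof of Theorem 3.3 shows that (G) is equivalent to

$$\frac{\delta}{(1-\delta)^m}\le\frac{(m-1)^{m-1}}{m^m}.$$

In general, (G) is weaker than domination of the other terms by the linear one. For example, $p(z)=z(9+z)^2/100$ satisfies (G) with $r=3$, although $p_1r-p_2r^2-p_3r^3<1$ for every $r>0$.

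We leave open whether, for $m\ge3$, failure of (G) can always be witnessed by a continuous mapping or on a bounded set, as it can for (1.2).
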